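# Stagnation of inexact two-sided inverse and Rayleigh quotient iteration with simultaneous inner solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuned two-sided inverse and Rayleigh quotient iteration are analysed when the forward and adjoint systems are solved together by a bounded number of BiCG steps. Equivalently, $m$ BiCG steps are applied to the two-sided Jacobi-Davidson correction equations. Exact arithmetic is assumed and no subspace expansion is used. It is shown that these methods are not locally convergent, even if a null set of starting vectors is discarded. Take any regular complex pencil with at least $m+2$ distinct eigenvalues, any simple finite eigenvalue, and almost any preconditioner. Then both methods stagnate on open sets arbitrarily close to the eigenvectors. For inverse iteration the proportion of such starts stays bounded below as the initial error tends to zero. For pencils of order $n\ge(m+1)^2$ with at least $2m+1$ distinct eigenvalues, the same holds in real arithmetic and with inner stopping tests. The cause is that Lanczos breakdown attracts the outer iteration. Under conditions on the preconditioned spectrum, it is also shown that Rayleigh quotient iteration expels a fixed proportion of arbitrarily accurate starts from a fixed neighbourhood of the solution.

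## 1 Motivation

Consider the computation of an eigentriple
$$Ax=\lambda Mx,\qquad y^HA=\lambda y^HM \tag{1}$$
of a regular $n\times n$ pencil, where $\lambda$ is finite and simple. Two-sided inverse iteration (TII) and two-sided Rayleigh quotient iteration (TRQI) solve one forward and one adjoint system per step. With exact solves, TII with a good shift converges linearly and TRQI locally cubically [12, 13]. Since the two coefficient matrices are adjoints, one run of BiCG treats both systems with short recurrences. This is also a main argument for the two-sided Jacobi-Davidson method [10, 14].

Hochstenbach and Sleijpen [10] and Freitag and Kürschner [7] proved convergence of inexact versions, assuming that the inner solves meet given tolerances. For separate GMRES solves, tuning the preconditioner keeps the inner work of inverse iteration bounded [7, 8]. For simultaneous solves, a rank-two tuned preconditioner was introduced in [7], and a similar effect was observed in experiments. It was also proved there that $m+1$ tuned Petrov-Galerkin steps reproduce simplified two-sided Jacobi-Davidson with $m$ steps. These results leave open whether the simultaneous method converges with a bounded number of inner steps.

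A single BiCG run can behave almost arbitrarily badly for special data [5, 9], whereas exact breakdown is nongeneric [11]. One would therefore expect that, with a good preconditioner, an unlucky inner solve merely delays the outer iteration.

We show that this is false. The pairs of vectors at which the first $m$ Lanczos moments vanish, and the next does not, are fixed points of the outer iteration. They accumulate at the eigenvectors, and for almost every preconditioner some of them attract. For a complex pencil with distinct eigenvalues this happens for every $m\le n-2$. The range is sharp, because $m=n-1$ steps solve the systems exactly. The preconditioner may be so good that one GMRES step on each correction equation gives convergence from every nearby start.

The closest earlier failure results are of a different type. Batterson and Smillie [3] constructed an open set of real matrices for which exact one-sided Rayleigh quotient iteration fails on an open set of starts. Their phenomenon is global, while ours occurs in every neighbourhood of the solution. Wu and Pang [15] characterized when an exactly solved correction equation fails to expand the search space. The two-cycles used in Section 5 are complex versions of those of restarted conjugate gradients, which go back to Akaike [1] and Forsythe [6]. Their description through a factored polynomial is also used in [4]. There the weights are positive and the solver always converges.

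Section 2 describes the iteration, and Section 3 computes the multipliers of its spurious fixed points. The main result is Theorem 6 in Section 4. Section 5 treats a second failure mechanism of TRQI, and Section 6 gives explicit examples.

**Notation used in this paper** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The matrices, the vectors, the shift and $\lambda$ are taken over $\mathbb F$. Distinct eigenvalues of the pencil are counted in $\mathbb C\cup\{\infty\}$. Left residuals and left corrections are row vectors. Matrices of moments are indexed from $0$, and $J$ is the $m\times m$ matrix with ones on the antidiagonal and zeros elsewhere. A cone is a set of nonzero vectors invariant under nonzero scalars. For distinct nodes $c_0,\dots,c_m$ we put $\omega(c)=\prod_i(c-c_i)$. We use the divided difference facts
$$\sum_i w_ic_i^j=0\ \ (0\le j<m)\iff w_i=\frac{\text{const}}{\omega'(c_i)},\qquad\qquad \sum_i\frac{c_i^m}{\omega'(c_i)}=1. \tag{2}$$

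## 2 Two-sided iterations with a bounded number of inner steps

### 2.1 Simultaneous solution

For approximate eigenvectors $u,v$ let
$$\rho=\frac{v^HAu}{v^HMu},\qquad r=(A-\rho M)u,\qquad l=v^H(A-\rho M),\qquad C=A-\theta M .$$
In TII, $\theta=\sigma$ is a fixed shift which is not an eigenvalue. In TRQI, $\theta=\rho$. The correction equations are
$$\Pi_1Cs=-r,\quad v^HMs=0,\qquad\qquad tC\Pi_2=-l,\quad tMu=0, \tag{3}$$
where $\Pi_1=I-Muv^H/(v^HMu)$ and $\Pi_2=I-uv^HM/(v^HMu)$. A nonsingular preconditioner $P$ is applied in the projected form
$$G=P^{-1}-P^{-1}Mu\,g,\qquad g=\frac{v^HMP^{-1}}{v^HMP^{-1}Mu},\qquad g'=\frac{P^{-1}Mu}{v^HMP^{-1}Mu}.$$
Thus $GMu=0$ and $v^HMG=0$. The Krylov vectors and the moments are
$$s_k=(GC)^kGr,\qquad t_k=l(GC)^kG,\qquad \mu_k=ls_k=t_kr .$$
Let $H_j=(\mu_{i+k+1})_{i,k<j}$. Since $t_iCs_k=\mu_{i+k+1}$, the $j$th Petrov-Galerkin approximations to (3), from zero initial guesses, are
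$$s^{(j)}=-\sum_{k<j}\phi^{(j)}_ks_k,\qquad t^{(j)}=-\sum_{k<j}\phi^{(j)}_kt_k,\qquad \phi^{(j)}=H_j^{-1}(\mu_0,\dots,\mu_{j-1})^T. \tag{4}$$
These are the BiCG iterates, and composite steps [2] or look-ahead do not alter them. Their residuals are
$$r^{(j)}=\Big(I-\sum_{k<j}\phi^{(j)}_k(\Pi_1CG)^{k+1}\Big)r,\qquad l^{(j)}=l\Big(I-\sum_{k<j}\phi^{(j)}_k(GC\Pi_2)^{k+1}\Big). \tag{5}$$

For $m\ge1$ we write TII($m$) and TRQI($m$) for the outer iterations
$$u_+=u+s^{(m)},\qquad v_+^H=v^H+t^{(m)}, \tag{6}$$
with arbitrary normalization. We abbreviate $H=H_m$, $\phi=\phi^{(m)}$ and $\mu=(\mu_0,\dots,\mu_{m-1})^T$.

These are the tuned methods of [7, Theorem 12 and Remark 14], for the following reason. If $v^HMu=1$, the inverse of the tuned preconditioner is $G+uv^H$. After $j+1$ steps on $Cu_+=Mu$ and $v_+^HC=v^HM$, the search spaces are spanned by $u,s_0,\dots,s_{j-1}$ and by $v^H,t_0,\dots,t_{j-1}$. The Petrov-Galerkin conditions then give
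$$u_+=\frac{u+s^{(j)}}{\rho-\theta+ls^{(j)}},\qquad Cu_+-Mu=\frac{r^{(j)}}{\rho-\theta+ls^{(j)}}, \tag{7}$$
and likewise for $v_+$.

In practice a maximal number of steps is combined with a tolerance. For $\tau<1$, a *$\tau$-rule* is any rule that may return an iterate with $j<m$ only if $\|r^{(j)}\|\le\tau\|r\|$ or $\|l^{(j)}\|\le\tau\|l\|$, and otherwise returns the $m$th iterate. Any fixed norms are allowed.

### 2.2 Local coordinates

The iteration (6) is invariant under equivalence transformations applied to $A,M,P$ together. We may therefore assume
$$A=\begin{bmatrix}\lambda&0\\0&A_2\end{bmatrix},\quad M=\begin{bmatrix}1&0\\0&M_2\end{bmatrix},\quad P=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix},\quad u=\begin{bmatrix}1\\e\end{bmatrix},\quad v^H=[1,\ f].$$
We assume that $P_{22}$ is nonsingular, which means that $G$ is defined at $(x,y)$.

Put $z=(e,f)$ and $\mathcal B_\delta=\{\|z\|<\delta\}$. Proportions of $\mathcal B_\delta$ refer to Lebesgue measure. Other coordinates would change only the constants below.

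Let $\theta_*=\sigma$ for TII and $\theta_*=\lambda$ for TRQI. The matrices $D=A_2-\lambda M_2$ and $C_2=A_2-\theta_*M_2$ are nonsingular. Define
$$B=P_{22}^{-1}C_2,\qquad T=C_2^{-1}M_2,\qquad h=-P_{12},\qquad a=P_{22}^{-1}De,\qquad b=fD. \tag{8}$$
Here $B$ is the projected preconditioned matrix at the solution, and $(a,b)$ are linear coordinates for $z$. The eigenvalues of $T$ are $1/(\lambda_i-\theta_*)$, where $\lambda_i$ runs through the other eigenvalues of the pencil.

As $z\to0$ we have $\rho=\lambda+O(\|z\|^2)$ and
$$r=\begin{bmatrix}0\\De\end{bmatrix}+O(\|z\|^2),\quad l=[0,\ fD]+O(\|z\|^2),\quad G\to\begin{bmatrix}0&0\\0&P_{22}^{-1}\end{bmatrix},\quad g\to[1,\ hP_{22}^{-1}]. \tag{9}$$
In particular, $\mu_j=bB^ja+O(\|z\|^3)$.

If $s^{(m)}$ has blocks $s',s''$, then $e_+=e+(s''-s'e)/(1+s')$, and similarly for $f$. By (4), one outer step therefore has the form $F(z)=z+X(z)\phi(z)$ with a rational matrix function $X$. We magnify it by setting
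$$F_\delta(\zeta)=\delta^{-1}F(\delta\zeta)=\zeta+X_\delta(\zeta)\phi_\delta(\zeta),\qquad \phi_\delta(\zeta)=\phi(\delta\zeta). \tag{10}$$
By (9), $X_\delta$ and $\phi_\delta$ extend analytically in $(\delta,\zeta)$ to $\delta=0$ wherever $(bB^{i+k+1}a)_{i,k<m}$ is nonsingular.

### 2.3 Separate solution

For comparison we record a standard convergence statement (cf. [10, Theorem 5.3]).

**Proposition 1** (Convergence with separate solves)**.** *Let $\theta=\rho$, or let $\sigma$ be strictly closer to $\lambda$ than to any other eigenvalue. Suppose that $B$ is sufficiently close to $I$, and that each equation in (3) is solved by at least one step of right preconditioned GMRES. Then the outer iteration converges from every sufficiently accurate start.*

*Proof.* The trial correction $-Gr$ has residual $(\Pi_1-\Pi_1CG)r$. This operator tends to $\operatorname{diag}(0,C_2(I-B)C_2^{-1})$ as $z\to0$. Hence the GMRES residual $\hat r$ satisfies $\|\hat r\|\le\tau\|r\|$, with $\tau$ as small as we please. By (9), with $\hat r_2$ the second block of $\hat r$,
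$$De_+=(\lambda-\theta_*)M_2C_2^{-1}De+DC_2^{-1}\hat r_2+O(\|z\|^2).$$
The matrix $(\lambda-\theta_*)M_2C_2^{-1}$ has spectral radius below one. The same argument applies to $f$, so $z$ contracts in a suitable norm. □

## 3 Lanczos breakdown as a fixed point of the outer iteration

Consider the set
$$\mathcal Z=\{z:\ \mu_0=\dots=\mu_{m-1}=0,\ \mu_m\ne0\}.$$
On $\mathcal Z$ both residuals are nonzero, and BiCG for (3) has a Lanczos breakdown. However, $H$ is antitriangular with antidiagonal entries $\mu_m$, so it is nonsingular. Thus $F$ is analytic near $\mathcal Z$ and fixes each of its points.

Near $\mathcal Z$ we have
$$\phi(F(z))=L(z)\phi(z),\qquad L(z)=I+\int_0^1\phi'\big(z+\alpha X(z)\phi(z)\big)\,d\alpha\;X(z), \tag{11}$$
where $\phi'$ is the Jacobian. The same identity defines a continuous matrix function $L_\delta(\zeta)$ for (10), including at $\delta=0$.

**Lemma 2** (The multiplier matrix)**.** *Let $N=(t_iMs_k)_{i,k<m}$. Let $\Gamma$ and $\Gamma'$ be the lower triangular $m\times m$ Toeplitz matrices whose first columns have entries $\gamma_j=g(CG)^jr$ and $\gamma'_j=l(GC)^jg'$. On $\mathcal Z$,*
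$$L=-I+H^{-1}\big[(\rho-\theta)(N+N^T)+\Gamma N+\Gamma'N^T\big]. \tag{12}$$

*Proof.* The vector $\phi$ does not depend on the scaling of $u$ and $v$. Hence $\phi'X\psi$ is its derivative in the direction $du=s=-\sum_k\psi_ks_k$, $dv^H=t=-\sum_k\psi_kt_k$. Since $\mu=0$, this derivative equals $H^{-1}d\mu$.

On $\mathcal Z$ we have $ls=tr=0$, so $d\rho=0$ and $dC=0$. Consequently
$$dr=Cs-(\rho-\theta)Ms,\qquad dl=tC-(\rho-\theta)tM,\qquad dG=-GMs\,g-g'\,tMG .$$
Differentiating $\mu_j=l(GC)^jGr$ gives
$$\begin{aligned}d\mu_j&=t_j\,dr+dl\,s_j+\sum_{i=0}^j l(GC)^i\,dG\,(CG)^{j-i}r\\ &=\sum_k\psi_k\Big[-2\mu_{j+k+1}+(\rho-\theta)(N_{jk}+N_{kj})+\sum_{i=0}^j\big(\gamma_{j-i}N_{ik}+\gamma'_iN_{k,j-i}\big)\Big].\end{aligned}$$
This is (12). □

The term $-I$ has a simple meaning. Apart from the terms containing $N$, updating one of the two vectors is a Newton step for the breakdown equations $\mu=0$. Updating both doubles this step and reflects the pair across $\mathcal Z$. The remaining terms decide whether $\mathcal Z$ attracts.

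**Lemma 3** (Attraction)**.** *Let (10) be analytic near $(\delta_*,\zeta_*)$ with $\phi_{\delta_*}(\zeta_*)=0$, and let $L_*=L_{\delta_*}(\zeta_*)$ have spectral radius below one. Let $V$ be a neighbourhood of $\zeta_*$.*

1. *There is a neighbourhood $U$ of $\zeta_*$ such that, for all $\delta$ near $\delta_*$, every $F_\delta$-orbit starting in $U$ stays in $V$ and converges to a zero of $\phi_\delta$.*
2. *Suppose also that $L_*$ has a simple, nonzero, strictly dominant eigenvalue with eigenvector $\psi$. Given an open cone containing $\psi$, there is a nonempty open $U'\subset U$ such that, for all $\delta$ near $\delta_*$, the vector $\phi_\delta$ stays in this cone along every orbit starting in $U'$.*

*Proof.* Choose a norm with $\|L_\delta(\zeta)\|\le q<1$ for $\delta$ near $\delta_*$ and $\zeta$ in a closed ball around $\zeta_*$ inside $V$. While an orbit $\zeta_k$ stays in this ball, $\|\phi_\delta(\zeta_k)\|\le q^k\|\phi_\delta(\zeta_0)\|$. Its total displacement is then at most
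$$\sup\|X_\delta\|\,\|\phi_\delta(\zeta_0)\|/(1-q).$$
This bound tends to zero as $(\delta,\zeta_0)\to(\delta_*,\zeta_*)$, so the first statement follows by induction.

For the second, split $\mathbb F^m$ into $\mathbb F\psi$ and its $L_*$-invariant complement. Norm the complement so that $L_*$ has norm there below the modulus of the dominant eigenvalue. Each cone $\{\alpha\psi+\chi:\|\chi\|<\varepsilon|\alpha|\}$ is then mapped into itself by all matrices close enough to $L_*$. Fix such a cone inside the given one, and shrink $V$ and $U$ accordingly.

Since $L_*-I$ is nonsingular, $\phi_{\delta_*}$ is a submersion at $\zeta_*$. It therefore maps some closed ball in $U$ into the cone. The same holds for $\phi_\delta$ with $\delta$ near $\delta_*$. Take $U'$ to be the interior of this ball. □

## 4 Stagnation for almost every preconditioner

By (9), the leading terms of $H$, $N$ and $\Gamma$ at $z=0$ are given by
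$$H^0_{ik}=bB^{i+k+1}a,\qquad N^0_{ik}=bB^{i+1}TB^ka,\qquad \gamma^0_j=hB^ja .$$
The leading term $\Gamma'^0$ of $\Gamma'$ is linear in $b$. For pairs satisfying
$$bB^ja=0\quad(0\le j<m),\qquad bB^ma=1, \tag{13}$$
define
$$K=(\lambda-\sigma)(H^0)^{-1}\big(N^0+(N^0)^T\big)\ \text{ for TII},\qquad K=(H^0)^{-1}\Gamma^0N^0\ \text{ for TRQI}.$$
We work under either of two hypotheses.

- **(H1)** $\mathbb F=\mathbb C$, and the pencil has at least $m+2$ distinct eigenvalues.
- **(H2)** $\mathbb F=\mathbb R$ or $\mathbb C$, $n\ge(m+1)^2$, and the pencil has at least $2m+1$ distinct eigenvalues.

The next lemma shows that, for a fixed generic preconditioner, the direction of the error alone suffices to place the eigenvalues of $K$.

**Lemma 4** (Placing the multipliers)**.** *For all $P$ outside a proper algebraic subset of $\mathbb F^{n\times n}$ the following holds.*

1. *Under (H1), the characteristic polynomials of $K$ for pairs satisfying (13) are dense among the monic polynomials of degree $m$.*
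2. *Under (H2), for every $K_*\in\mathbb F^{m\times m}$ with $(JK_*)^T=JK_*$ there is a pair satisfying (13) with $H^0=J$ and $K=K_*$.*

*Proof.* The map $P\mapsto(B,h)$ is linear and onto, and $T$ does not depend on $P$. It suffices to consider generic $(B,h)$.

*Part 1.* The matrix $T$ has distinct eigenvalues $\eta_0,\dots,\eta_m$. Choose a basis whose first vectors $\mathbf e_0,\dots,\mathbf e_m$ satisfy
$$T\mathbf e_0=\eta_0\mathbf e_0,\qquad T\mathbf e_j=\eta_j\mathbf e_j+\mathbf e_0\quad(1\le j\le m).$$
Require $b$ to vanish outside the first $m+1$ coordinates. Then (13) determines $b$ as a rational function of $(B,a)$. The coefficients of the characteristic polynomial of $K$ form a rational map $\Psi(B,h,a)\in\mathbb C^m$. We claim that $\det\partial\Psi/\partial(a_1,\dots,a_m)$ is nonzero somewhere.

Take $B$ diagonal with distinct nonzero entries $c_0,c_1,\dots$. Take $h=\mathbf e_0^T$, and let $a=(1,a_1,\dots,a_m,0,\dots,0)^T$ with $a_1,\dots,a_m\neq0$. By (2), $b_ja_j=w_j:=1/\omega'(c_j)$. In the variables $d_j=w_0c_0a_j$, $1\le j\le m$, we obtain
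$$H^0_{ik}=\sum_{j=0}^m w_jc_j^{i+k+1},\qquad N^0_{ik}=\sum_{j=0}^m w_j\eta_jc_j^{i+k+1}+c_0^i\sum_{j=1}^m d_jc_j^k,\qquad \gamma^0_j=c_0^j .$$
These expressions are analytic in $(c_0,d)$ near $(0,0)$.

Set $c_0=0$ in them. With $1\le j\le m$ and $0\le k<m$, put
$$V=(c_j^k),\qquad W=\operatorname{diag}(w_jc_j),\qquad E=\operatorname{diag}(\eta_j).$$
Let $\ell$ be the vector of values at $0$ of the Lagrange polynomials for $c_1,\dots,c_m$. Its entries are nonzero, and $V^T\ell=(1,0,\dots,0)^T$. Thus
$$H^0=V^TWV,\qquad N^0=V^T(WE+\ell d^T)V,\qquad \Gamma^0=I .$$
For TII and TRQI, respectively, $K$ is therefore similar to
$$(\lambda-\sigma)\big(2E+W^{-1}(\ell d^T+d\ell^T)\big)\qquad\text{and}\qquad E+W^{-1}\ell d^T .$$
At $d=0$ the eigenvalues are distinct, and the first order change of the $j$th one is a nonzero multiple of $d_j$. So the Jacobian of the characteristic coefficients with respect to $d$ is nonsingular. It remains so for small $c_0\ne0$ and small $d$ with nonzero entries. This proves the claim.

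Fix the vector $a$ so obtained. For $(B,h)$ outside a proper algebraic set, the rational map $\Psi(B,h,\cdot)$ has rank $m$ at $a$. Its image then contains a nonempty Zariski open subset of $\mathbb C^m$, and so is dense.

*Part 2.* The minimal polynomial of $T$ has degree at least $2m$. Choose $a\in\mathbb F^{n-1}$ with $a,Ta,\dots,T^{2m-1}a$ independent, and extend these vectors to a basis. Since $n-1\ge m^2+2m$, there is a permutation $B$ of this basis with the following disjoint cycles:

- one cycle of length $2m$ which begins with $a,T^2a,\dots,T^{2m-2}a$;
- for each $k<m$, one cycle of length $m$ through $T^{2k+1}a=TB^ka$.

For this $B$ the vectors
$$B^ja\quad(0\le j<2m),\qquad B^{i+1}TB^ka\quad(0\le i,k<m)$$
are independent. Hence they are independent, and $ha\ne0$, for all $(B,h)$ outside a proper algebraic set.

For such $(B,h)$, the values of $b$ on these vectors can be prescribed. Choose $bB^ma=1$ and $bB^ja=0$ for the other $j<2m$, so that $H^0=J$. For TII choose $N^0=JK_*/(2(\lambda-\sigma))$. For TRQI choose $N^0=(\Gamma^0)^{-1}JK_*$. □

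To handle stopping tests we need directions of approach to $\mathcal Z$ along which no intermediate iterate makes progress.

**Lemma 5** (The intermediate iterates)**.** *For each $\varepsilon>0$ there are $\xi\in\mathbb F^m$ with $\xi^TJ\xi\ne0$, an open cone $\Omega\ni\xi$ and $\varepsilon'>0$ with the following property. If $\mu\in\Omega$ and $|\mu_i|<\varepsilon'|\mu_m|$ for all $i<2m$, $i\ne m$, then $H_j$ is nonsingular and $\|\phi^{(j)}\|<\varepsilon$ for $1\le j\le m$.*

*Proof.* For $2j\le m$, the vector $\phi^{(j)}$ depends only on the direction of $\mu$. Choose $\xi$ generically, so that the corresponding matrices $H_j(\xi)$ are nonsingular and $\xi^TJ\xi\neq0$. Replacing $\xi_i$ by $\alpha^i\xi_i$ preserves these properties and multiplies $\phi^{(j)}_k$ by $\alpha^{-k-1}$. For large $\alpha$ we thus have $\|\phi^{(j)}(\xi)\|<\varepsilon$ whenever $2j\le m$.

Now let $2j>m$ and $j'=m-j$. Normalize $\mu_m=1$ and write $\mu=\beta\xi'$. The first $j'$ equations of the system in (4) involve only $\mu_0,\dots,\mu_{m-1}$. Divide them by $\beta$. As $\xi'\to\xi$ and all $\mu_i$ with $i\ne m$ tend to zero, the system tends to
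$$\begin{bmatrix}H_{j'}(\xi)&*\\0&\tilde J\end{bmatrix}\phi^{(j)}=\begin{bmatrix}(\xi_i)_{i<j'}\\0\end{bmatrix},$$
where $\tilde J$ is the antidiagonal unit matrix of order $j-j'$. This system is nonsingular, with solution $(\phi^{(j')}(\xi),0)$. For $j=m$ the first block is absent. Continuity completes the proof. □

We say that a start *stagnates* if all outer iterates exist, they converge up to scaling, and both eigenvalue residual norms, taken for unit vectors, stay above half of their nonzero initial values. In particular, neither limit vector is an eigenvector.

**Theorem 6** (Stagnation with bounded inner work)**.** *Let $\lambda$ be a simple finite eigenvalue of a regular pencil, let $\sigma$ not be an eigenvalue, and let $m\ge1$. Assume (H1) or (H2). For all $P$ outside a proper algebraic subset of $\mathbb F^{n\times n}$ the following statements hold.*

1. *There are $\kappa,\delta_0>0$ such that, for every $\delta<\delta_0$, TII($m$) stagnates on an open subset of $\mathcal B_\delta$ of proportion at least $\kappa$.*
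2. *For every $\delta>0$, TRQI($m$) stagnates on a nonempty open subset of $\mathcal B_\delta$.*
3. *Under (H2), for each $\tau<1$ both statements remain true if the inner iteration is stopped by any $\tau$-rule.*

*Proof.* By Lemma 4 there is a point $\zeta_*=(a,b)$ satisfying (13) for which all eigenvalues of $K$ lie in the disc $|c-\frac12|<\frac12$.

For TRQI we replace $b$ by a small positive multiple of itself. This does not change $K$, and it makes
$$\hat K=K+(H^0)^{-1}\Gamma'^0(N^0)^T$$
as close to $K$ as we wish. In particular, we can keep the eigenvalues of $\hat K$ in the same disc.

Since $H^0$ is nonsingular, the vectors $a,\dots,B^{m-1}a$ are independent. So $(bB^ja)_{j<m}$ has rank $m$ as a function of $b$. The implicit function theorem, applied to $\delta^{-2}\mu(\delta\zeta)$, gives points $\zeta(\delta)=\zeta_*+O(\delta)$ with $\delta\zeta(\delta)\in\mathcal Z$ for small $\delta>0$. By Lemma 2,
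$$L_\delta(\zeta(\delta))=\begin{cases}-I+K+O(\delta)&\text{for TII},\\ -I+\delta\hat K+O(\delta^2)&\text{for TRQI}.\end{cases} \tag{14}$$

For TII, the matrix $L_0(\zeta_*)=K-I$ has spectral radius below one. Apply Lemma 3 with $\delta_*=0$. Since $a$ and $b$ are nonzero, (9) shows that for small $V$ and $\delta$ each residual norm varies by less than a factor two on $\delta V$. Thus every start in $\delta U$ stagnates. As $U$ does not depend on $\delta$, statement 1 follows.

For TRQI, the eigenvalues of $\hat K$ have positive real parts. Hence the matrix in (14) has spectral radius below one for each small $\delta>0$. Apply Lemma 3 at $(\delta,\zeta(\delta))$, where both residuals are nonzero. Since $\delta\zeta(\delta)\to0$, statement 2 follows.

For statement 3, note that the operators $\Pi_1CG$ and $GC\Pi_2$ are bounded near $z=0$. By (5) there is an $\varepsilon>0$ such that no $\tau$-rule can stop at a step with $\|\phi^{(j)}\|<\varepsilon$. Take $\xi,\Omega,\varepsilon'$ from Lemma 5 and put $\psi=J\xi$. In Lemma 4 choose
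$$K_*=\frac34I-\frac14\,\frac{\psi\xi^T}{\xi^T\psi}.$$
Then $JK_*$ is symmetric, $K_*\psi=\frac12\psi$, and the other eigenvalues equal $\frac34$.

For TII, the matrix $K_*-I$ has the simple dominant eigenvalue $-\frac12$ with eigenvector $\psi$. For TRQI, the matrix in (14) has a simple dominant eigenvalue, which comes from the eigenvalue of $\hat K$ near $\frac12$. Its eigenvector is arbitrarily close to $\psi$ if the multiple of $b$, and then $\delta$, are small.

In both cases $H$ is, up to a scalar factor, arbitrarily close to $J$, and $J\psi=\xi\in\Omega$. The second part of Lemma 3 therefore gives an open set $U'$ along whose orbits $\mu=H\phi$ stays in $\Omega$ and $|\mu_i|<\varepsilon'|\mu_m|$ for $i<2m$, $i\ne m$. For TII this set does not depend on $\delta$. By Lemma 5 the rule never stops early on these orbits, so they coincide with those of (6). □

**Remark 7** (No breakdown takes place)**.** The orbits approach a breakdown, but almost none of them encounters one. To see this, let $B$ have at least $m$ distinct eigenvalues, as it does generically. For $j\le m$ choose $(a,b)$ with $bB^ka=\sum_{i=1}^jw_ic_i^k$ and generic weights. The Vandermonde formula then shows that $\det H_j$ and $\det(\mu_{i+k})_{i,k<j}$ are not identically zero. Nor is the denominator in (7) for $j\ge1$, because $ls^{(j)}$ has leading term $-\sum_i w_i/c_i$.

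Moreover, $\det F'=\det L\neq0$ at the points in (14). So preimages of null sets under the rational map $F$ are null. Hence, for almost every start, BiCG for (3) completes all $m$ steps in every outer iteration.

**Remark 8** (Sharpness)**.** If the pencil has $n$ distinct eigenvalues, (H1) covers all $m\le n-2$. For $m=n-1$ the iterates (4), when defined, solve (3) exactly. The admissible preconditioners in Theorem 6 are dense, so they include almost all of those in Proposition 1. There is no conflict with the convergence theorems of [7, 10], which assume that the inner tolerances are met.

## 5 Loss of accuracy in two-sided RQI

For TRQI, Theorem 6 gives no lower bound on the proportion of failing starts. We now obtain such a bound for a second kind of failure, in which the error grows geometrically. Let $\Lambda$ be the set of eigenvalues of $B$, and note that $0\notin\Lambda$. The relevant condition is the following.

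**(R)** There are a set $S\subset\Lambda$ of $m+1$ points and a polynomial $R$ of degree at most $2m$ with $R=0$ on $S$ and $\operatorname{Re}R<0$ on $(\Lambda\setminus S)\cup\{0\}$.

**Lemma 9.** *Let $|\Lambda|\ge m+1$. Condition (R) holds in each of the following cases.*

1. *$\Lambda$ is real.*
2. *$m=1$.*
3. *The convex hull of $\Lambda$ is sufficiently close, in Hausdorff distance, to a compact strictly convex domain $\mathcal D$ with $C^1$ boundary and $0\notin\mathcal D$. The required closeness depends only on $\mathcal D$ and $m$.*

*Proof.* *Case 1.* Unless $\Lambda$ consists of two points of opposite sign, which falls under Case 2, there are neighbouring points $c_0,c_1\in\Lambda$ of the same sign. Choose further points $c_2,\dots,c_m\in\Lambda$ and take
$$R(c)=-(c-c_0)(c-c_1)\prod_{j=2}^m(c-c_j)^2. \tag{15}$$

*Case 2.* If $\Lambda$ lies on a ray from the origin, rotate and use (15). Otherwise choose $\alpha$ such that $\operatorname{Re}(\alpha c)$ takes both signs on $\Lambda$ and has a unique maximizer $c_0$ and a unique minimizer $c_1$. Put
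$$\chi=\alpha\Big(c-\frac{c_0+c_1}2\Big),\qquad d=\alpha\,\frac{c_0-c_1}2,\qquad R(c)=\frac{\chi^2}{d}-d .$$
At $0$ and at the other points of $\Lambda$ we have $|\operatorname{Re}\chi|<\operatorname{Re}d$. Hence $\operatorname{Re}R<0$ there, by the identity
$$\frac{(\operatorname{Re}\chi)^2}{\operatorname{Re}d}-\operatorname{Re}\frac{\chi^2}{d}=\frac{(\operatorname{Im}\chi\bar d)^2}{|d|^2\operatorname{Re}d}.$$

*Case 3.* We may assume $m\ge2$. We first construct a polynomial for $\mathcal D$ and then move its zeros into $\Lambda$.

Parametrize $\partial\mathcal D$ counterclockwise by $c(\alpha)$, with period $2\pi$. Let $\vartheta(\alpha,\alpha')$ be the continuous inclination of the line through $c(\alpha)$ and $c(\alpha')$, taken to be the tangent if the points coincide. Normalize it to equal $\arg(c(\alpha)-c(\alpha'))$ for $0<\alpha-\alpha'<2\pi$. It increases strictly in each variable, by $\pi$ per period.

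For $\alpha_0\le\dots\le\alpha_{m+1}=\alpha_0+2\pi$ put $d_j=c(\alpha_j)$ and
$$\Theta(\alpha)=\sum_{j=0}^m\vartheta(\alpha,\alpha_j),\qquad R_0(c)=(-1)^m\,\mathrm i\,e^{-\mathrm i\Theta(\alpha_0)}\prod_{j=0}^m(c-d_j).$$
The increments $\Theta(\alpha_{j+1})-\Theta(\alpha_j)$ are nonnegative and sum to $(m+1)\pi$. Each vanishes exactly when its gap $\alpha_{j+1}-\alpha_j$ does. Since $0\notin\mathcal D$, a continuous argument of $R_0(0)$ equals $-(m+1)\alpha_0+O(1)$.

Consider the map from $\alpha_0$ and the gaps to this argument and the increments. Its domain and target are each the product of $\mathbb R$ and a simplex. The linear homotopy to the map that multiplies $\alpha_0$ by $-(m+1)$ and the gaps by $(m+1)/2$ is proper and preserves faces. So the map has degree $\pm1$ and is onto. We may therefore arrange that $R_0(0)<0$ and that all increments equal $\pi$.

On the $j$th open arc,
$$\arg R_0(c(\alpha))\equiv\frac\pi2+\Theta(\alpha)-\Theta(\alpha_0)-j\pi\in\Big(\frac\pi2,\frac{3\pi}2\Big).$$
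By the maximum principle, $\operatorname{Re}R_0<0$ on $\mathcal D\setminus\{d_0,\dots,d_m\}$. If $n_j$ is the outer unit normal at $d_j$, it follows that $n_jR_0'(d_j)>0$. Strict convexity then gives
$$\operatorname{Re}\frac{R_0''(d_j)}{2R_0'(d_j)^2}=\frac1{n_jR_0'(d_j)}\sum_{k\ne j}\operatorname{Re}\frac{n_j}{d_j-d_k}>0. \tag{16}$$

Let $c_j\in\Lambda$ maximize $\operatorname{Re}(c/n_j)$. Then $c_j\to d_j$ as the Hausdorff distance tends to zero. We seek $R=\omega p$ near $R_0$, with $\deg p<m$, satisfying the real linear equations $\operatorname{Im}(n_jR'(c_j))=0$.

At $c_j=d_j$ these equations are independent. Indeed, the numbers $n_j\omega'(d_j)$ have a common argument. A nontrivial real relation would therefore, by (2), force all $\omega'(d_j)$ to be real multiples of one number. All $n_j$ would then be parallel, which is impossible for three distinct boundary points. So the solution space varies continuously with the $c_j$, and the required $R$ exists.

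For $c\in\Lambda\setminus S$ near $c_j$,
$$\operatorname{Re}\frac1{R(c)}=\operatorname{Re}\frac1{R'(c_j)(c-c_j)}-\operatorname{Re}\frac{R''(c_j)}{2R'(c_j)^2}+O(|c-c_j|).$$
The first term is nonpositive by the choice of $c_j$. By (16), the sum is negative in a neighbourhood of fixed size. At the remaining points of $\Lambda$ and at $0$, we have $\operatorname{Re}R<0$ by continuity. □

**Theorem 10** (Repulsion from the eigentriple)**.** *Let $\mathbb F=\mathbb C$, let $P$ and $P_{22}$ be nonsingular, and let $B=P_{22}^{-1}D$ be diagonalizable with at least $m+1$ distinct eigenvalues.*

1. *For every $\beta>0$ there are $\kappa,\delta_1>0$ such that, for all small $\delta$, a proportion at least $\kappa\delta^\beta$ of the TRQI($m$) orbits starting in $\mathcal B_\delta$ leaves $\mathcal B_{\delta_1}$.*
2. *Under (R), and so in each case of Lemma 9, this holds with $\beta=0$.*
3. *If the data and $\Lambda$ are real, it holds with $\beta=0$ for $\mathbb F=\mathbb R$ as well.*

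*Proof.* Let $\mathbf B(a,b)=(Ba,bB)$. By (4) and (9), the limit of (10) is $F_0(z)=p_z(\mathbf B)z$. Here $p_z$ is determined by
$$\deg p_z\le m,\qquad p_z(0)=1,\qquad bB^jp_z(B)a=0\quad(0\le j<m).$$
It is unique precisely when $H^0$ is nonsingular. It then depends analytically on the direction of $z$.

*Two-cycles.* Fix $S=\{c_0,\dots,c_m\}\subset\Lambda$. Let $\mathcal E$ be the corresponding spectral subspace of $\mathbf B$, and let $\mathcal E'$ be the complementary one. On $\mathcal E$ we have $bB^ja=\sum_iw_ic_i^j$, and the weights $w_i$ can be prescribed.

Let $Q$ be a polynomial with
$$\deg Q\le2m,\qquad Q=1\text{ on }S,\qquad 0<|Q(0)|<1 .$$
Factor $Q/Q(0)=pq$, where $p$ and $q$ have degree at most $m$ and $p(0)=q(0)=1$. Choose $z_*\in\mathcal E$ with weights $w_i=1/(p(c_i)\omega'(c_i))$.

By (2), any polynomial of degree at most $m$ satisfying the orthogonality conditions agrees on $S$, and hence everywhere, with a multiple of $p$. Thus $H^0$ is nonsingular at $z_*$ and $p_{z_*}=p$. The next weights $w_ip(c_i)^2$ are proportional to $1/(q(c_i)\omega'(c_i))$. By the same argument the next step is well defined and has polynomial $q$.

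Near $z_*$ write $F_0^2(z)=Q_z(\mathbf B)z$ with $Q_z=p_z\,p_{F_0(z)}$. Then $Q_{z_*}=Q/Q(0)$. For $z\in\mathcal E$ near $z_*$, both $w_ip_z(c_i)$ and $w_ip_z(c_i)Q_z(c_i)$ are multiples of $1/\omega'(c_i)$, and the first multiple is nonzero. Hence $Q_z$ is constant on $S$ for all such $z$.

*The nonlinear iteration.* Suppose that $q_1\ne1$ and $q_2$ are positive numbers with
$$\max_{\Lambda\setminus S}|Q|<q_1,\qquad q_+:=\max(1,q_1)<q_2<1/|Q(0)|. \tag{17}$$
Write $z=\alpha(\xi+\chi)$ with $\alpha\in\mathbb F$ and $\chi\in\mathcal E'$, where $\xi$ lies in a fixed affine hyperplane of $\mathcal E$ through $z_*$ that misses the origin. In a cone around $z_*$ we have $F^2(z)=F_0^2(z)+O(\|z\|^2)$.

Since $Q_\xi(\mathbf B)$ is scalar on $\mathcal E$, two outer steps satisfy, in an eigenvector norm,
$$|\alpha_+|\ge q_2|\alpha|,\qquad \|\chi_+\|\le q_1\|\chi\|+O(|\alpha|),\qquad \|\xi_+-\xi\|=O(\|\chi\|+|\alpha|). \tag{18}$$
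This holds as long as $\|\xi-z_*\|$, $\|\chi\|$ and $|\alpha|$ are at most some $\varepsilon\in(0,1)$.

Put $\beta'=\log q_+/\log q_2$. For a small $\varrho<\varepsilon$, consider starts with
$$\|\xi_0-z_*\|<\varepsilon/2,\qquad \|\chi_0\|<\varrho|\alpha_0|^{\beta'},\qquad 0<|\alpha_0|<\varrho. \tag{19}$$
Suppose that (18) applies at the double steps $0,\dots,k$ and that $|\alpha_k|\le\varrho$. Then $|\alpha_j|\le\varrho q_2^{j-k}$ for $j\le k$, and $q_+^k\le|\alpha_0|^{-\beta'}$. Since $q_1<q_2$,
$$\|\chi_j\|\le q_1^j\|\chi_0\|+O(|\alpha_{j-1}|)\qquad(1\le j\le k+1).$$
Summing the geometric series gives
$$\sum_{j\le k+1}\|\chi_j\|+\sum_{j\le k}|\alpha_j|=O\big(q_+^k\|\chi_0\|+\varrho\big)=O(\varrho),$$
uniformly in $k$. For small $\varrho$, it follows that $\|\xi_{k+1}-z_*\|$ and $\|\chi_{k+1}\|$ are below $\varepsilon$.

By induction, the growth in (18) continues until $|\alpha|>\varrho$. The orbit has then left a fixed ball $\mathcal B_{\delta_1}$. The starts (19) with $|\alpha_0|$ comparable to $\delta$ fill a proportion at least $\kappa\delta^{4n\beta'}$ of $\mathcal B_\delta$.

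*Choice of $Q$.* For statement 1 take $Q=1-(1-\eta)\omega/\omega(0)$. As $\eta\downarrow0$ this polynomial stays bounded on $\Lambda$, while $Q(0)=\eta$. So $\beta'$ can be made arbitrarily small.

Under (R) take $Q=1+\eta R$ with small $\eta>0$. Then (17) holds with $q_1<1$, and $\beta'=0$.

For statement 3 we need real factors $p$ and $q$. With $R$ from (15), the polynomial $Q$ has degree $2m$, negative leading coefficient and $Q(c_0)=1$. It thus has two real roots, and so splits into two real factors of degree $m$. If $\Lambda$ consists of two points of opposite sign, use $Q=1-\frac32\omega/\omega(0)$, which has real roots. □

## 6 Examples

Both effects can be checked by hand on the real symmetric problem
$$A=\operatorname{diag}(0,1,1),\qquad M=I,\qquad\lambda=0,\qquad m=1 .$$
In each example $B=\operatorname{diag}(c_1,c_2)$ with $0<c_1<c_2$. The weights $w_i=a_ib_i$ are proportional to $c_ie_if_i$, and at $\delta=0$ we have $\phi=(w_1+w_2)/(c_1w_1+c_2w_2)$.

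### 6.1 Stagnation of two-sided inverse iteration

Take $\sigma=-1$ and $P=\operatorname{diag}(1,2/c_1,2/c_2)$. The limit map $F_0$ multiplies $e_i$ and $f_i$ by $1-\phi c_i/2$. The ratio $\chi=-w_2/w_1$ satisfies
$$\chi_+-1=\frac{(\chi-1)^2\,(c_2^2\chi-c_1^2)}{\big((2c_2-c_1)\chi-c_1\big)^2}.$$
If $\chi>1$, then $0<\phi<1/c_2$ and $1<\chi_+<\chi$. So $\chi\to1$ quadratically, and the orbit converges to a nonzero point with $\phi=0$ and $L_0=0$.

By Lemma 3 and continuity, for each such $\zeta$ the true orbit from $\delta\zeta$ converges to a point of $\mathcal Z$ once $\delta$ is small. The condition $e_2f_2/(e_1f_1)<-1$ implies $\chi>1$ and holds on a quarter of the unit ball. By Fatou's lemma, the proportion of starts in $\mathcal B_\delta$ that converge to a non-eigenpair has lower limit at least $1/4$.

This bound holds however close $P$ is to $A-\sigma M$. Here the error may decrease considerably before the iteration stalls.

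### 6.2 Growth of the error in two-sided RQI

Take $P=\operatorname{diag}(1,1/c_1,1/c_2)$ with $c_1=0.9$ and $c_2=1.1$. Simply applying the preconditioner, with $s=-Gr$ and $t=-lG$, asymptotically gains one digit per outer step.

Now use one BiCG step, with weights proportional to $(9,-7)$. Under $F_0$, the coefficient $\phi$ alternates between $5$ and $5/9$, and
$$(1-5c_i)(1-5c_i/9)=-7/4\qquad(i=1,2).$$
Every two outer steps multiply both errors by $-7/4$, although the normalized moments stay bounded away from zero.

## 7 Conclusions

Under (H1) or (H2), and for almost every preconditioner, tuned two-sided inverse and Rayleigh quotient iteration with $m$ simultaneous inner steps stagnate on open sets arbitrarily close to the eigenvectors. The same is true of the equivalent simplified two-sided Jacobi-Davidson methods. For complex pencils with distinct eigenvalues this covers every inner budget short of an exact solve. The local guarantee available for separate GMRES solves therefore has no counterpart for simultaneous BiCG solves, even for almost all starts.

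Composite steps and look-ahead cannot remove the effect, since they compute the same iterates. Under (H2), adding an inner tolerance while keeping the cap on the number of steps does not remove it either.

The proportions in Theorems 6 and 10 depend on the problem and may be small. An orbit expelled as in Theorem 10 may return later, and we do not know whether (R) holds for every spectrum with at least $m+1$ points. QMR inner solves, nonzero inner initial guesses and subspace acceleration are not covered by our analysis.

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] R. E. Bank and T. F. Chan, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319.

[3] S. Batterson and J. Smillie, *Rayleigh quotient iteration for nonsymmetric matrices*, Math. Comp., 55 (1990), pp. 169–178.

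[4] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

[5] J. Duintjer Tebbens and G. Meurant, *On the convergence of Q-OR and Q-MR Krylov methods for solving nonsymmetric linear systems*, BIT, 56 (2016), pp. 77–97.

[6] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[7] M. A. Freitag and P. Kürschner, *Tuned preconditioners for inexact two-sided inverse and Rayleigh quotient iteration*, Max Planck Institute Magdeburg Preprint MPIMD/13-04, 2013.

[8] M. A. Freitag, P. Kürschner, and J. Pestana, *GMRES convergence bounds for eigenvalue problems*, arXiv:1609.06201, 2016.

[9] A. Greenbaum, *On the role of the left starting vector in the two-sided Lanczos algorithm and nonsymmetric linear system solvers*, in Numerical Analysis 1997 (Dundee), Longman, 1998.

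[10] M. E. Hochstenbach and G. L. G. Sleijpen, *Two-sided and alternating Jacobi–Davidson*, Linear Algebra Appl., 358 (2003), pp. 145–172.

[11] W. Joubert, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[12] A. M. Ostrowski, *On the convergence of the Rayleigh quotient iteration for the computation of the characteristic roots and vectors. III*, Arch. Rational Mech. Anal., 3 (1959), pp. 325–340.

[13] B. N. Parlett, *The Rayleigh quotient iteration and some generalizations for nonnormal matrices*, Math. Comp., 28 (1974), pp. 679–693.

[14] A. Stathopoulos, *A case for a biorthogonal Jacobi–Davidson method: restarting and correction equation*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 238–259.

[15] G. Wu and H.-K. Pang, *On the correction equation of the Jacobi–Davidson method*, arXiv:1510.01073, 2015.
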